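\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf Step #1:}}

\title{Existence of equilibria for singular control under non-exponential discounting:\\ the vanishing entropy approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

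\begin{document}
\maketitle

\begin{abstract}
We consider infinite-horizon singular control of a uniformly elliptic diffusion with bounded Lipschitz coefficients, positive proportional control costs and non-exponential discounting. The running cost is continuous and nonnegative, and its growth is dominated by the discounting. It need not be convex, and the discount function need not be close to an exponential. We randomize the activation of the control, add an entropy term and let the temperature vanish. The main step is a compactness theorem: Markov singular controls with uniform moment bounds stay Markov in the limit, even when their rates blow up. We obtain a time-homogeneous, possibly randomized equilibrium for one irreversible control with any number of exogenous factors, and for one- or two-sided control in dimension one. For an arbitrary finite set of control directions in any dimension, the equilibrium inequality holds for all deviations that start, after their initial jump, outside a fixed Lebesgue-null set, and a weaker inequality holds without exception. In an irreversible reinsurance model, this gives an equilibrium even when no barrier strategy is one.
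\end{abstract}

\section{Introduction}

Singular control describes decisions that can be carried out at any speed for a proportional price, such as buying reinsurance or expanding capacity. If the discount function is not exponential, a plan that is optimal today need not be optimal tomorrow. Following Strotz \cite{Strotz}, Ekeland and Lazrak \cite{EL} and Bj\"ork, Khapko and Murgoci \cite{BKM}, one then looks for an equilibrium: a Markov rule from which the agent does not want to deviate for a short time, given that her later selves follow it. Before such a rule can be computed or learned, one needs to know that it exists.

For singular control, Liang, Luo and Yuan \cite{LLYuan} defined equilibria through singular control laws, which divide the state space into a waiting region and an action region. Mean--variance criteria are studied in \cite{DJJ,CLYZ,LLZ}. Recent work on non-exponential discounting adds a running minimum \cite{DGLL}, a regular control \cite{JLL} or regime switching \cite{CGLL}. The usual method in this literature is to prove a verification theorem and then solve the extended HJB system in a particular model. The expected form of the solution can be wrong. Bodnariu and Lindensj\"o \cite{BL} give an example in which reflection at a barrier fails and an equilibrium control has an exploding rate; see Tan, Wei and Zhou \cite{TWZ} for a related failure in stopping. To our knowledge, no general existence theorem is available, even in dimension one.

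Our starting point is the paper of Liang, Luo and Yu \cite{LLY}. It brings the entropy regularization of continuous-time reinforcement learning \cite{WZZ,Dong,DFX} to singular control, by letting a biased coin decide when a singular control law is activated. The regularized problem in \cite{LLY} is time-inconsistent. Its authors study the existence of an equilibrium by a fixed point argument, and the limit of its value as the temperature vanishes. We combine the same ingredients for a different purpose: our problem is time-inconsistent from the start, and the coin and the entropy serve to construct its equilibrium. Vanishing entropy has been used in this way for Markov decision processes by Bayraktar, Huang, Wang and Zhou \cite{BHWZ}, and for regular control of diffusions by Wang, Yu, Zhang and Zhou \cite{WYZZ}.

The new difficulty is that the approximating drifts are unbounded, so the interior estimates for their value functions degenerate. The laws of the controlled processes are still tight, as in Haussmann and Suo \cite{HS}. But a weak limit of Markov processes need not be Markov, and there is no dynamic programming principle with which to recover a Markov rule afterwards. Compactness of Markov strategies is known for bounded drifts (Borkar \cite{Borkar}) and for randomized stopping of linear diffusions (D\'ecamps, Gensbittel and Mariotti \cite{DGM}). Neither result applies here.

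We make three contributions. Throughout, the state is a uniformly elliptic diffusion on $\R^d$, and the data satisfy the regularity and growth conditions (A1)--(A3) of Section \ref{sec:form}.

First, we prove that Markov singular controls with uniform moment bounds form a sequentially compact class in every dimension (Theorem \ref{thm:compact}). We call such Markov rules randomized singular control laws. The reason for compactness is that a control of bounded expected variation cannot stop the noise from averaging out fast oscillations in the state variable. The proof adapts the classical devices of Zvonkin \cite{Zvonkin} and Krylov \cite{Krylov}, and uses no information about free boundaries.

Second, we prove an existence theorem with no convexity or smallness assumption (Theorem \ref{thm:main}). An equilibrium exists for one irreversible control with any number of exogenous factors, and for one- or two-sided control in dimension one. For general control directions we obtain the equilibrium inequality outside a Lebesgue-null set of post-jump states. On that set we obtain it with an upper limit in place of the lower limit.

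Third, we apply the theorem to the reinsurance model of \cite{LLY} with non-exponential discounting. An equilibrium exists for every discount function satisfying (A3), although a mixture of two exponentials can already rule out every barrier.

We do not prove uniqueness, and we do not know whether the null set can always be removed. We also do not cover the outer problem of \cite{LLY}, in which preferences depend on the initial state and the controlled variable carries no noise. No result of that paper is used below.

Section \ref{sec:form} sets up the problem and states the main theorem. Section \ref{sec:reg} solves the regularized problem. Section \ref{sec:compact} proves the compactness theorem, and Section \ref{sec:verif} gives a verification theorem that needs no smoothness. Section \ref{sec:exist} proves existence. Section \ref{sec:reins} treats the reinsurance model.

\section{Randomized Singular Control Laws and Their Equilibria}\label{sec:form}

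Fix $d,m\ge1$, a matrix $G\in\R^{d\times m}$ with columns $G_1,\dots,G_m$, and prices $c\in(0,\infty)^m$. The controlled state satisfies
\begin{equation}\label{dyn}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t-G\,d\xi_t,\qquad X_{0-}=x.
\end{equation}
Here $B$ is a $d$-dimensional Brownian motion, and $\xi$ has non-decreasing c\`adl\`ag components with $\xi_{0-}=0$. We write $|\xi|:=\sum_i\xi^i$. Costs accumulate as $dK_t:=H(X_t)\,dt+c\cdot d\xi_t$, and the agent at time $t$ wants to minimize the expectation of $\int_{[t,\infty)}\delta(r-t)\,dK_r$. Put
\[
\A\varphi:=\mu\cdot\nabla\varphi+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2\varphi).
\]
The following assumptions hold throughout. The letter $C$ denotes finite constants that may change from line to line.

\begin{itemize}
\item[(A1)] $\mu$ and $\sigma$ are bounded and Lipschitz, and $\sigma\sigma^\top$ is uniformly positive definite.
\item[(A2)] $H$ is continuous and $0\le H\le Cw$, where $w\in C^2(\R^d)$ satisfies, for some $\kappa\ge0$,
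\[
w\ge1,\qquad \A w\le\kappa w,\qquad |\nabla w|\le Cw,\qquad G_i\cdot\nabla w\ge0\quad(i=1,\dots,m).
\]
\item[(A3)] $\delta\in C^1([0,\infty))$ is positive and $\delta(0)=1$. The discount rate $-\delta'(t)/\delta(t)$ is bounded and exceeds $\kappa$ at every $t$, and $\int_0^\infty e^{\kappa t}\delta(t)\,dt<\infty$.
\end{itemize}

\begin{remark}\label{rem:ex}
If $H$ is bounded, take $w=1$ and $\kappa=0$. Then $G$ is arbitrary, and (A3) covers hyperbolic discounting $(1+kt)^{-\gamma}$ with $k>0$, $\gamma>1$, as well as finite mixtures of exponentials with positive rates. If $H\le C(1+e^{a\cdot x})$ and $a\cdot G_i\ge0$ for all $i$, take $w=1+e^{a\cdot x}$ and $\kappa=\sup_x\big(a\cdot\mu(x)+\frac12|\sigma(x)^\top a|^2\big)^+$.
\end{remark}

We identify a control with its law. Let $\Omega$ be the Polish space of pairs $(Y,\xi)$, where $Y\in C([0,\infty);\R^d)$ and $\xi$ is an $m$-tuple of Radon measures on $[0,\infty)$. We use locally uniform convergence for $Y$ and vague convergence for $\xi$. Set
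\[
\xi_t:=\xi([0,t]),\qquad X_t:=Y_t-G\xi_t,\qquad \F_t:=\sigma(Y_r,\xi_r:r<t).
\]
The shift
\[
\theta_t(Y,\xi):=(Y_{t+\cdot}-G\xi_{t-},\ \xi_{t+\cdot}-\xi_{t-})
\]
restarts the path from $X_{t-}$. Convergence in $\Omega$ implies locally bounded convergence of $X_t$ at all but countably many $t$.

\begin{definition}[Admissible control]
A probability $\P$ on $\Omega$ is an \emph{admissible control at $x$} if $Y_0=x$ a.s., $\E|\xi_T|<\infty$ for all $T$, and
\[
M_t:=Y_t-Y_0-\int_0^t\mu(X_r)\,dr
\]
is an $\{\F_{t+}\}$-martingale with quadratic variation $\int_0^t\sigma\sigma^\top(X_r)\,dr$.
\end{definition}

\begin{definition}[Randomized singular control law]
A \emph{randomized singular control law} is a Borel family $\Xi=\{\P_x\}_{x\in\R^d}$, with $\P_x$ admissible at $x$, such that for every $x$ and every $t>0$,
\begin{equation}\label{markov}
\P_x(\theta_t\in\cdot\mid\F_t)=\P_{X_{t-}}\qquad\P_x\text{-a.s.}
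\end{equation}
\end{definition}

\begin{remark}
Condition \eqref{markov} says that the agent at time $t$ uses only the current state, and applies the same rule as the agent at time $0$. Reflection in a fixed waiting region has this property when the Skorokhod problem is well posed. The definition also allows unbounded feedback rates, pushes proportional to local time, and random jumps. We require \eqref{markov} at deterministic times only.
\end{remark}

For a function $k$ on $[0,\infty)$, write $I[k]:=\int_{[0,\infty)}k(t)\,dK_t$. Given a law $\Xi$, define
\begin{equation}\label{Vfg}
V(x):=\E_xI[\delta],\qquad f(h,x):=\E_xI[\delta(h+\cdot)],\qquad g(x):=\E_xI[\delta'].
\end{equation}
Thus $V$ is the value function of $\Xi$, and $f(h,\cdot)$ is the cost of following $\Xi$ as seen $h$ units of time earlier.

A \emph{deviation at $x$} is a pair $(z,\alpha)$. Here $z\in[0,\infty)^m$, and $\alpha$ is a bounded progressively measurable $[0,\infty)^m$-valued process on a filtered space carrying a Brownian motion. Its state $X'$ solves \eqref{dyn} with $\xi_t=z+\int_0^t\alpha_r\,dr$. As in \cite{LLY}, a deviation may jump at once and then spends $O(h)$ up to time $h$; we impose this through a bounded rate. The cost of deviating until time $h$ and following $\Xi$ afterwards is
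\[
J^h(x;z,\alpha):=c\cdot z+\E\Big[\int_0^h\delta(t)\big(H(X'_t)+c\cdot\alpha_t\big)dt+f(h,X'_h)\Big].
\]

\begin{definition}[Equilibrium]
A randomized singular control law with finite $V$ is an \emph{equilibrium} if, for every $x$ and every deviation at $x$,
\begin{equation}\label{equil}
\liminf_{h\downarrow0}\frac{J^h(x;z,\alpha)-V(x)}{h}\ge0.
\end{equation}
\end{definition}

\begin{theorem}[Existence]\label{thm:main}
Assume {\rm(A1)--(A3)}. There are a randomized singular control law $\hat\Xi$ with $V\le Cw$ and a Lebesgue-null set $\mathcal N\subset\R^d$ such that the following holds for every $x$ and every deviation $(z,\alpha)$ at $x$. Inequality \eqref{equil} holds if $x-Gz\notin\mathcal N$, and it always holds with $\limsup$ in place of $\liminf$.

One can take $\mathcal N=\emptyset$, so that $\hat\Xi$ is an equilibrium, in each of the following cases:
\begin{itemize}
\item[\rm(I)] $d$ is arbitrary, $m=1$, $G=e_1$, and for $j\ge2$ neither $\mu_j$ nor the $j$-th row of $\sigma$ depends on $x_1$;
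\item[\rm(II)] $d=1$, and $m$ and $G$ are arbitrary.
\end{itemize}
Moreover, the value functions $V_\lambda$ of the regularized equilibria in Proposition \ref{prop:reg} converge to $V$ in $L^1_{\rm loc}(\R^d)$ along a sequence of temperatures $\lambda\downarrow0$.
\end{theorem}

In case (I), the first coordinate is an irreversibly controlled exposure, and the other coordinates are exogenous factors. The factors may enter its drift, its volatility and the running cost.

We close this section with some standard estimates. Let $\{S_t\}$ be the semigroup of the uncontrolled diffusion.

\begin{lemma}\label{lem:basic}
Let $\varphi$ be a Borel function with $|\varphi|\le Cw$.
\begin{itemize}
\item[\rm(a)] The state of any admissible control or deviation at $x$ satisfies
\[
\E w(X_t)\le e^{\kappa t}w(x),\qquad \E\sup_{t\le T}w(X_t)^2\le C_Tw(x)^2,
\]
where $C_T$ does not depend on the control.
\item[\rm(b)] $S_t\varphi$ is continuous for $t>0$, and $S_t\varphi(y)\to\varphi(y)$ as $t\downarrow0$ at every Lebesgue point $y$ of $\varphi$.
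\item[\rm(c)] For a fixed deviation at $x$, the state $X'_t$ has a density for $t>0$, and
\[
\E\varphi(X'_t)=S_t\varphi(x-Gz)+O(\sqrt t)\quad\text{as }t\downarrow0.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply It\^o's formula to $e^{-\kappa t}w(X_t)$. By (A2), the drift, the continuous part of the control and its jumps all give nonpositive terms. The integrand of the martingale term is bounded by $Cw(X_t)$. Localization gives the first bound, and the Doob and Gronwall inequalities give the second.

(b) The transition density is continuous, and on bounded time intervals it is at most $Ct^{-d/2}e^{-|y-y'|^2/(Ct)}$; see \cite[Chapter 6]{Friedman}. Both claims follow because $w(y')\le w(y)e^{C|y-y'|}$.

(c) Let $L$ be the stochastic exponential of $\int\sigma(X'_t)^{-1}G\alpha_t\cdot dB_t$. By Girsanov's theorem, $S_t\varphi(x-Gz)=\E[L_t\varphi(X'_t)]$. Since $L_t>0$, the state $X'_t$ has a density. Since $\E|L_t-1|^2=O(t)$, the estimate follows from (a) and the Cauchy--Schwarz inequality.
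\end{proof}

\section{Equilibrium in the Entropy Regularized Problem}\label{sec:reg}

Fix a temperature $\lambda\in(0,1]$ and a continuous map $\pi:\R^d\to[0,1]^m$. At each instant the agent tosses one coin for each direction. With probability $\pi_i(X_t)$ she acts in direction $i$ at rate $1/\lambda$. In the exploratory formulation of \cite{WZZ} the tosses average out, so that
\begin{equation}\label{feedback}
d\xi_t=\lambda^{-1}\pi(X_t)\,dt.
\end{equation}
Under (A1), an equation with an additional bounded measurable drift has a pathwise unique strong solution \cite{Ver}. Hence \eqref{dyn} and \eqref{feedback} define a randomized singular control law.

The relative entropy of the coins with respect to fair coins is
\[
\mathcal E(p):=\sum_{i=1}^m\big[p_i\log(2p_i)+(1-p_i)\log(2(1-p_i))\big]\in[0,m].
\]
With $\ell^\pi:=H+\lambda^{-1}c\cdot\pi+\lambda\mathcal E(\pi)\ge0$, define
\[
V^\pi(x):=\E_x\int_0^\infty\delta(t)\ell^\pi(X_t)\,dt,\qquad g^\pi(x):=\E_x\int_0^\infty\delta'(t)\ell^\pi(X_t)\,dt.
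\]
We fix the exponent $q:=d+3$ for the rest of the paper.

\begin{proposition}[Regularized equilibrium]\label{prop:reg}
There is a continuous $\pi_\lambda$ such that $V_\lambda:=V^{\pi_\lambda}\in W^{2,q}_{\rm loc}(\R^d)$ and $g_\lambda:=g^{\pi_\lambda}$ satisfy the extended HJB equation
\begin{equation}\label{hjbl}
\min_{p\in[0,1]^m}\Big\{\A V_\lambda+H+g_\lambda+\lambda^{-1}p\cdot(c-G^\top\nabla V_\lambda)+\lambda\mathcal E(p)\Big\}=0\quad\text{a.e.},
\end{equation}
with the minimum attained at $p=\pi_\lambda(x)$.
\end{proposition}

\begin{proof}
{\bf Step 1:} We evaluate a fixed $\pi$. By Lemma \ref{lem:basic}(a) and (A3), $|V^\pi|+|g^\pi|\le C_\lambda w$. Let $r:=\kappa+1$ and $F:=\ell^\pi+g^\pi+rV^\pi$. We have
\[
\delta(t)=e^{-rt}+\int_0^te^{-r(t-s)}(\delta'+r\delta)(s)\,ds,
\]
so the Markov property and Fubini's theorem give $V^\pi(x)=\E_x\int_0^\infty e^{-rt}F(X_t)\,dt$.

Let $\A^\pi:=\A-\lambda^{-1}(G\pi)\cdot\nabla$. On the ball of radius $n$, the equation $rU_n-\A^\pi U_n=F$ with zero boundary values has a $W^{2,q}$ solution \cite[Theorem 9.15]{GT}. The It\^o--Krylov formula \cite[Section 2.10]{Krylov} represents $U_n$ by the same integral, stopped on leaving the ball. Thus $|U_n|\le C_\lambda w$ and $U_n\to V^\pi$ pointwise. The interior estimate \cite[Theorem 9.11]{GT} now bounds $V^\pi$ in $W^{2,q}$ on each ball, uniformly in $\pi$, and gives
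\begin{equation}\label{eval}
\A^\pi V^\pi+\ell^\pi+g^\pi=0\quad\text{a.e.}
\end{equation}
In particular, the functions $V^\pi$ form a relatively compact subset of $C^1_{\rm loc}$.

\step{2} We find a fixed point. Define the Gibbs map
\[
\Gamma(\pi)_i:=\Big(1+\exp\big(\lambda^{-2}(c_i-G_i\cdot\nabla V^\pi)\big)\Big)^{-1}.
\]
At each $x$, it minimizes $\lambda^{-1}p\cdot(c-G^\top\nabla V^\pi)+\lambda\mathcal E(p)$ over $p$. By Step 1, its range is relatively compact in $C(\R^d;[0,1]^m)$ for locally uniform convergence.

Suppose that $\pi^n\to\pi$ locally uniformly. By Girsanov's theorem, the relative entropy of the law of $X$ on $[0,T]$ under $\pi$ with respect to its law under $\pi^n$ is at most $C_\lambda\E^\pi_x\int_0^T|\pi^n-\pi|^2(X_t)\,dt$. This tends to zero, so the laws converge in total variation. Lemma \ref{lem:basic}(a) gives uniform integrability and controls the costs after time $T$. Hence $V^{\pi^n}\to V^\pi$ pointwise, and therefore in $C^1_{\rm loc}$.

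So $\Gamma$ is continuous, and the Schauder--Tychonoff theorem gives a fixed point $\pi_\lambda$. At this point, \eqref{eval} is \eqref{hjbl}.
\end{proof}

Consider a deviation whose rates are at most $1/\lambda$. Take $p=\lambda\alpha_t$ in \eqref{hjbl}, apply the It\^o--Krylov formula, and remove the localization with Lemma \ref{lem:basic}(a). For $0\le s<h$ this gives
\begin{equation}\label{prelimit}
\E V_\lambda(X'_s)\le\E\Big[\int_s^h\big((H+g_\lambda)(X'_t)+c\cdot\alpha_t+m\lambda\big)dt+V_\lambda(X'_h)\Big].
\end{equation}

An equilibrium is not a minimizer, so its cost cannot be bounded directly by the cost of doing nothing. The next lemma replaces that comparison. Time intervals are intersected with $[0,\infty)$.

\begin{lemma}\label{lem:apriori}
There are constants $A,A_1,A_2,\dots$, independent of $\lambda$, such that $V_\lambda+|g_\lambda|\le Aw$ and the control generated by $\pi_\lambda$ from $x$ satisfies
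\begin{equation}\label{bounds}
\E\,|\xi|\big((j-1,j+1)\big)\le Ae^{\kappa j}w(x)\quad(j\ge0),\qquad \E|\xi_{j-}|^2\le A_jw(x)^2\quad(j\ge1)
\end{equation}
for all integers $j$ in the indicated ranges.
\end{lemma}

\begin{proof}
Write $\ell:=\ell^{\pi_\lambda}$ and $v:=\sup V_\lambda/w<\infty$. Since $\delta$ is decreasing, $\E_x\int_0^1\ell(X_t)\,dt\le vw(x)/\delta(1)$. The Markov property gives
\begin{equation}\label{unit}
\E_x\int_j^{j+1}\ell(X_t)\,dt\le ve^{\kappa j}w(x)/\delta(1).
\end{equation}
The function $e^{\kappa t}\delta(t)$ is decreasing and integrable. We can therefore choose an integer $T$ with $\sum_{j\ge T}e^{\kappa j}\delta(j)\le\delta(1)/2$. Then $\E_x\int_T^\infty\delta(t)\ell(X_t)\,dt\le vw(x)/2$.

Let $r:=\min_{[0,T]}(-\delta'/\delta)>\kappa$. Since $\delta'+\kappa\delta\le0$ everywhere,
\[
g_\lambda+\kappa V_\lambda\le-(r-\kappa)\,\E_\cdot\int_0^T\delta(t)\ell(X_t)\,dt\le-(r-\kappa)\big(V_\lambda-\tfrac12vw\big).
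\]
Taking $p=0$ in \eqref{hjbl}, we find
\[
rV_\lambda-\A V_\lambda\le\big(C+\tfrac12(r-\kappa)v\big)w\quad\text{a.e.}
\]
Apply the It\^o--Krylov formula to $e^{-rt}V_\lambda$ along the uncontrolled diffusion, and use $S_tw\le e^{\kappa t}w$. This yields $v\le C/(r-\kappa)+v/2$, so $v$ is bounded independently of $\lambda$. The bound on $g_\lambda$ follows from $|\delta'|\le C\delta$. The first bound in \eqref{bounds} follows from \eqref{unit} and $\min_ic_i>0$.

Finally, $|\xi_j|^2=2\int_0^j(|\xi_j|-|\xi_t|)\,d|\xi_t|$, and $\E[|\xi_j|-|\xi_t|\mid\F_t]\le C_jw(X_t)$. Hence
\[
\E|\xi_j|^2\le 2C_j\Big(\E\sup_{t\le j}w(X_t)^2\Big)^{1/2}\big(\E|\xi_j|^2\big)^{1/2}.
\]
The left side is finite for each $\lambda$, so Lemma \ref{lem:basic}(a) gives the second bound.
\end{proof}

\section{Compactness of Randomized Singular Control Laws}\label{sec:compact}

Let $\D(x)$ be the set of admissible controls at $x$ that satisfy \eqref{bounds}, and put $\D_R:=\bigcup_{|x|\le R}\D(x)$. The results of this section hold for any choice of the constants in \eqref{bounds}. Since $\mu$ and $\sigma$ are bounded,
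\begin{equation}\label{exit}
\sup_{\P\in\D_R}\P\Big(\sup_{t\le T}|X_t|\ge\rho\Big)\le C_{R,T}/\rho.
\end{equation}
For a continuous function $k$ on $[0,\infty)$, set
\[
\|k\|:=\sum_{j\ge0}e^{\kappa j}\sup_{[j,j+1]}|k|.
\]
By (A3), $\|\delta\|$ and $\|\delta'\|$ are finite.

For $t>0$, let $\mathcal Z_t$ consist of the finite products of sines and cosines of rational multiples of the following variables: the coordinates of $Y_r$ for rational $r<t$, and the integrals $\int\chi\,d\xi^i$. Here $\chi\in C_c([0,t))$ is piecewise linear with rational nodes and values. The family $\mathcal Z_t$ is closed under products, consists of bounded continuous functions, and generates $\F_t$. Also, $\mathcal Z_t=\bigcup_{s<t}\mathcal Z_s$, and $\bigcup_t\mathcal Z_t$ is countable.

\subsection{Preliminary Properties of $\D(x)$}

\begin{lemma}\label{lem:D}
\begin{itemize}
\item[\rm(a)] $\D_R$ is tight, and each $\D(x)$ is convex and weakly compact.
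\item[\rm(b)] If $\|k\|<\infty$, then $\E|I[k]|\le C\|k\|w(x)$ for all $\P\in\D(x)$. There are $F_n\in C_b(\Omega)$ with $\sup_{\P\in\D_R}\E|I[k]-F_n|\to0$. In particular, $\P\mapsto\E I[k]$ is continuous on $\D(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The laws of $Y$ are tight because $\mu$ and $\sigma$ are bounded. The laws of $\xi$ are tight by \eqref{bounds}.

Admissibility requires $\E[Z(N_t-N_s)]=0$ for $0<s<t$ and $Z\in\mathcal Z_s$, where $N$ is $M$ or $MM^\top-\int_0^\cdot\sigma\sigma^\top(X_r)\,dr$. By path continuity, these identities are equivalent to the martingale property for $\{\F_{t+}\}$. Each $N_t$ is a continuous function on $\Omega$ with uniformly bounded second moment. The identities therefore pass to weak limits. The functionals in \eqref{bounds} are lower semicontinuous, since they involve masses of relatively open sets. So \eqref{bounds} passes to weak limits too. All these conditions are convex in $\P$.

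(b) Lemma \ref{lem:basic}(a) and \eqref{bounds} show that the expected cost on $[j,j+1)$ is at most $Ce^{\kappa j}w(x)$. This proves the bound, and reduces the approximation to compactly supported $k$. For such $k$, the function $I[k]$ is continuous on $\Omega$, and its second moment is bounded on $\D_R$. Truncating it gives the $F_n$.
\end{proof}

The next lemma says that oscillations in the state variable average out uniformly over all controls in $\D_R$. Let $O_\rho$ be the open ball of radius $\rho$ about the origin.

\begin{lemma}[Uniform averaging]\label{lem:avg}
Fix $R,T>0$.
\begin{itemize}
\item[\rm(a)] If a Borel function $\Theta$ vanishes outside $(0,T)\times O_\rho$, then
\[
\sup_{\P\in\D_R}\E\int_0^T|\Theta(t,X_t)|\,dt\le C_{R,T,\rho}\|\Theta\|_{L^q}.
\]
\item[\rm(b)] If the Borel functions $\Theta_n$ are uniformly bounded and converge to $0$ weak$^*$ in $L^\infty((0,T)\times\R^d)$, then
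\[
\lim_{n\to\infty}\sup_{\P\in\D_R}\E\Big|\int_0^T\Theta_n(t,X_t)\,dt\Big|=0.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $[U]:=\|U\|_\infty+\|\nabla U\|_\infty$. Let $U\in C^{1,2}([0,T]\times\R^d)$ have compact support. In It\^o's formula for $U(t,X_t)$, the control contributes at most $C\|\nabla U\|_\infty|\xi_T|$ in absolute value, jumps included. The martingale term has $L^2$ norm at most $C\|\nabla U\|_\infty$. Thus, uniformly on $\D_R$,
\begin{equation}\label{ito}
\E\Big|\int_0^T(\partial_tU+\A U)(t,X_t)\,dt\Big|\le C[U].
\end{equation}

For $\Theta\in L^q((0,T)\times O_\rho)$, extended by zero, let $U^\Theta$ solve $\partial_tU+\A U=\Theta$ on $(0,T)\times O_{\rho+1}$ with zero terminal and lateral values. We use three classical facts from \cite[Theorems IV.9.1 and IV.5.2, Lemma II.3.3]{LSU}:
\begin{itemize}
\item the map $\Theta\mapsto U^\Theta$ is bounded from $L^q$ to the parabolic Sobolev space $W^{1,2}_q$;
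\item $U^\Theta$ is $C^{1,2}$ up to the boundary when $\Theta$ is smooth with compact support;
\item since $q>d+2$, the $W^{1,2}_q$ norm controls H\"older norms of $U$ and $\nabla U$.
\end{itemize}
In particular, $\Theta\mapsto U^\Theta$ is a compact operator for the norm $[\,\cdot\,]$.

Choose $\zeta\in C_c^\infty(O_{\rho+1})$ equal to $1$ on $O_\rho$. Then
\[
(\partial_t+\A)(\zeta U^\Theta)=\Theta+U^\Theta\A\zeta+\nabla\zeta\cdot\sigma\sigma^\top\nabla U^\Theta.
\]
For $\Theta\in C_c^\infty((0,T)\times O_\rho)$, inequality \eqref{ito} therefore gives
\begin{equation}\label{zvonkin}
\E\Big|\int_0^T\Theta(t,X_t)\,dt\Big|\le C[U^\Theta]\le C\|\Theta\|_{L^q}.
\end{equation}
By duality, the occupation measure of $(t,X_t)$ on this cylinder has a density bounded in $L^{q/(q-1)}$. This proves (a). By (a) and density, \eqref{zvonkin} extends to all $\Theta\in L^q((0,T)\times O_\rho)$.

For (b), the functions $\Theta_n\mathbf 1_{O_\rho}$ tend to zero weakly in $L^q$. By compactness and \eqref{zvonkin}, their contribution tends to zero uniformly on $\D_R$. By \eqref{exit}, the remainder is at most $C/\rho$. Let $n\to\infty$ and then $\rho\to\infty$.
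\end{proof}

\subsection{The Markov Property in the Limit}

\begin{theorem}[Compactness]\label{thm:compact}
Let $\{\P^n_x\}$, $n\ge1$, be randomized singular control laws with $\P^n_x\in\D(x)$ for all $x$. After passing to a subsequence, there is a randomized singular control law $\{\P_x\}$ with $\P_x\in\D(x)$ for all $x$ and with the following properties. If $F\in C_b(\Omega)$, or $F=I[k]$ with $\|k\|<\infty$, then
\begin{itemize}
\item[\rm(i)] the functions $x\mapsto\E^n_xF$ converge to $x\mapsto\E_xF$ weak$^*$ in $L^\infty$ of every ball;
\item[\rm(ii)] $\E_xF\le\limsup_n\E^n_xF$ for every $x$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Step 1:} We construct the limit. Let $\nu$ be the standard Gaussian measure on $\R^d$. By Lemma \ref{lem:D}(a), the mixtures $\int\P^n_x\,\nu(dx)$ converge weakly along a subsequence. Under the limit, $Y_0$ has law $\nu$. Let $\mathbb Q_x$ be its conditional law given $Y_0=x$. Testing against $\psi(Y_0)F$ with $\psi\in C_b(\R^d)$ shows that
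\[
\E^n_\cdot F\to\E^{\mathbb Q_\cdot}F\quad\text{weak$^*$ in }L^\infty(\R^d),\qquad F\in C_b(\Omega).
\]

Take a countable convergence-determining family $\{F_j\}\subset C_b(\Omega)$ with $|F_j|\le1$. The maps $x\mapsto(2^{-j}\E^n_xF_j)_j$ converge weakly in $L^2(\nu;\ell^2)$. By Mazur's lemma and a further extraction, there are finite convex combinations
\[
\bar\P^n_x=\sum_{l\ge n}a_{nl}\P^l_x\in\D(x),
\]
with weights independent of $x$, such that $\bar\P^n_x\to\mathbb Q_x$ for a.e.\ $x$.

For every $x$, the limit points of $(\bar\P^n_x)_n$ form a nonempty compact subset of $\D(x)$. The Prokhorov distance from a fixed $\P$ to this set equals $\liminf_n\operatorname{dist}(\P,\bar\P^n_x)$, which is Borel in $x$. The Kuratowski--Ryll-Nardzewski theorem gives a Borel selection $\P_x$, and $\P_x=\mathbb Q_x$ a.e. Every continuous affine function $\Lambda$ on $\D(x)$ satisfies
\begin{equation}\label{affine}
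\liminf_n\Lambda(\P^n_x)\le\Lambda(\P_x)\le\limsup_n\Lambda(\P^n_x).
\end{equation}
Together with Lemma \ref{lem:D}(b), this proves (i) and (ii).

\step{2} We show that, for every $x$, \eqref{markov} holds for a.e.\ $t$. Fix $j$, and put $\varphi_n:=\E^n_\cdot F_j$ and $\varphi:=\E_\cdot F_j$. For $Z\in\mathcal Z_s$ and $\chi\in C_c((s,\infty))$, define
\[
\Lambda(\P):=\E^{\P}\Big[Z\int_0^\infty\chi(t)\big(F_j\circ\theta_t-\varphi(X_t)\big)dt\Big].
\]

We claim that $\Lambda$ is continuous on $\D(x)$. The map $\theta_t$ is continuous at each path with $\xi(\{t\})=0$. By dominated convergence, $\int\chi(t)F_j\circ\theta_t\,dt$ is then continuous on $\Omega$. For the other term, choose uniformly bounded continuous functions $\psi_l\to\varphi$ a.e. Each $\int\chi(t)\psi_l(X_t)\,dt$ is continuous on $\Omega$. By Lemma \ref{lem:avg}(b), replacing $\varphi$ by $\psi_l$ causes an error that tends to zero uniformly on $\D(x)$. This proves the claim.

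The Markov property of $\{\P^n_x\}$ gives
\[
\Lambda(\P^n_x)=\E^n_x\Big[Z\int_0^\infty\chi(t)(\varphi_n-\varphi)(X_t)\,dt\Big].
\]
By (i) and Lemma \ref{lem:avg}(b), the right side tends to zero. Hence $\Lambda(\P_x)=0$ by \eqref{affine}. Since $\chi$ is arbitrary, and $X_{t-}=X_t$ for a.e.\ $t$,
\begin{equation}\label{test}
\E_x\big[Z\big(F_j\circ\theta_t-\E_{X_{t-}}F_j\big)\big]=0
\end{equation}
for a.e.\ $t>s$. There are only countably many pairs $(Z,j)$. So for a.e.\ $t$, \eqref{test} holds for all $j$ and all $Z\in\mathcal Z_t$. By the monotone class theorem, this is \eqref{markov}.

\step{3} We show that \eqref{markov} holds for every $t>0$. Call $(t,x)$ good if \eqref{markov} holds. By \eqref{test}, the good pairs form a Borel set. By Step 2, its complement is Lebesgue-null.

Fix $(t,x)$, and apply Lemma \ref{lem:avg}(a) to the null set of those $(s,y)$ for which $(t-s,y)$ is not good. Together with Step 2, this gives an $s\in(0,t)$ such that $(s,x)$ is good and $(t-s,X_{s-})$ is good $\P_x$-a.s. Let $Z$ and $Z'$ be bounded and measurable for $\F_s$ and $\F_{t-s}$, respectively. Since $\theta_t=\theta_{t-s}\circ\theta_s$,
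\begin{align*}
\E_x\big[Z\,(Z'\circ\theta_s)\,(F_j\circ\theta_t)\big]
&=\E_x\big[Z\,\E_{X_{s-}}[Z'\,(F_j\circ\theta_{t-s})]\big]\\
&=\E_x\big[Z\,\E_{X_{s-}}[Z'\varphi(X_{(t-s)-})]\big]
=\E_x\big[Z\,(Z'\circ\theta_s)\,\varphi(X_{t-})\big].
\end{align*}
The products $Z\,(Z'\circ\theta_s)$ generate $\F_t$. Thus $(t,x)$ is good.
\end{proof}

\section{Verification of Equilibrium}\label{sec:verif}

A law given by Theorem \ref{thm:compact} comes with no smoothness of $V$ or $g$. We therefore use an integrated form of the extended HJB inequalities $\A V+H+g\ge0$ and $c-G^\top\nabla V\ge0$. For $\delta(t)=e^{-\beta t}$ we have $g=-\beta V$, and these are the usual inequalities of singular control.

\begin{theorem}[Verification theorem]\label{thm:verif}
Let $\{\P_x\}$ be a randomized singular control law with $\P_x\in\D(x)$ for all $x$. Suppose that a deviation $(z,\alpha)$ at $x$ satisfies
\begin{equation}\label{hjb}
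V(x)\le c\cdot z+\E\Big[\int_0^h\big((H+g)(X'_t)+c\cdot\alpha_t\big)dt+V(X'_h)\Big],\qquad 0<h\le1.
\end{equation}
Then \eqref{equil} holds with $\limsup$ in place of $\liminf$. If $S_tg(x-Gz)$ has a limit as $t\downarrow0$, then \eqref{equil} itself holds.
\end{theorem}

\begin{proof}
The function $\delta'$ is uniformly continuous on compact sets and satisfies $|\delta'|\le C\delta$. By dominated convergence, $\|\delta(h+\cdot)-\delta-h\delta'\|=o(h)$. Lemma \ref{lem:D}(b) then gives
\[
V+|g|\le Cw,\qquad |f(h,\cdot)-V-hg|\le o(h)\,w.
\]
Put $\gamma(t):=S_tg(x-Gz)$, which is bounded on $(0,1]$, and $\bar\gamma(h):=h^{-1}\int_0^h\gamma(t)\,dt$. Using \eqref{hjb}, the bound $|\delta(t)-1|\le Ct$ and Lemma \ref{lem:basic}(c), we obtain
\begin{align*}
\frac{J^h(x;z,\alpha)-V(x)}{h}
&\ge\E g(X'_h)-\frac1h\int_0^h\E g(X'_t)\,dt+o(1)\\
&=\gamma(h)-\bar\gamma(h)+o(1).
\end{align*}
If $\gamma(0+)$ exists, the right side tends to zero.

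In general, $h\bar\gamma'(h)=\gamma(h)-\bar\gamma(h)$ a.e. If this were at most $-\epsilon<0$ on some interval $(0,h_0)$, then $\bar\gamma(h)\ge\bar\gamma(h_0)+\epsilon\log(h_0/h)$ there. That is impossible because $\bar\gamma$ is bounded. Hence $\limsup_{h\downarrow0}(\gamma(h)-\bar\gamma(h))\ge0$.
\end{proof}

\section{On the Existence of Equilibrium}\label{sec:exist}

We now prove Theorem \ref{thm:main}. Take $\lambda_n\downarrow0$. By Lemma \ref{lem:apriori}, Theorem \ref{thm:compact} applies to the laws $\{\P^n_x\}$ generated by $\pi_{\lambda_n}$. Let $\hat\Xi=\{\P_x\}$ be the limit along the resulting subsequence, and define $V,f,g$ by \eqref{Vfg}.

\subsection{Vanishing Temperature}

\begin{proposition}\label{prop:limit}
The law $\hat\Xi$ satisfies \eqref{hjb} for every $x$ and every deviation at $x$. Moreover, $V_{\lambda_n}\to V$ in $L^1_{\rm loc}$.
\end{proposition}

\begin{proof}
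The functions $V_{\lambda_n}$ and $g_{\lambda_n}$ differ from $\E^n_\cdot I[\delta]$ and $\E^n_\cdot I[\delta']$ by $O(\lambda_n)$. By Theorem \ref{thm:compact}(i), they converge to $V$ and $g$ weak$^*$ on balls. They are bounded by $Aw$. For a fixed deviation and $t>0$, the state $X'_t$ has a density and $\E w(X'_t)<\infty$. Therefore
\begin{equation}\label{conv}
\E V_{\lambda_n}(X'_t)\to\E V(X'_t),\qquad \E g_{\lambda_n}(X'_t)\to\E g(X'_t).
\end{equation}
Also, \eqref{prelimit} applies to this deviation for all large $n$.

\step{1} We treat $z=0$. Take $s=0$ in \eqref{prelimit}. By \eqref{conv} and dominated convergence, $\limsup_nV_{\lambda_n}(x)$ is at most the right side of \eqref{hjb}. Theorem \ref{thm:compact}(ii) then gives \eqref{hjb}.

With $\alpha=0$, the same bound reads $\limsup_nV_{\lambda_n}\le S_hV+Chw$. Letting $h\downarrow0$ shows that $(V_{\lambda_n}-V)^+\to0$ a.e. Combined with the weak$^*$ convergence, this gives convergence in $L^1_{\rm loc}$.

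\step{2} We add the initial jump. Put $y:=x-Gz$. Apply Step 1 to the control that has rate $z/\epsilon$ on $[0,\epsilon]$ and rate zero on $(\epsilon,\epsilon+s]$. Denoting its state by $X^\epsilon$, we obtain
\[
V(x)\le c\cdot z+C(\epsilon+s)w(x)+\E\big[S_sV(X^\epsilon_\epsilon)\big].
\]
By Lemma \ref{lem:basic}(a), $C$ does not depend on $\epsilon$, and $w(X^\epsilon_\epsilon)$ is bounded in $L^2$. As $\epsilon\downarrow0$, we have $X^\epsilon_\epsilon\to y$ in probability. Since $S_sV$ is continuous,
\[
V(x)\le c\cdot z+S_sV(y)+O(s)=c\cdot z+\E V(X'_s)+O(\sqrt s).
\]
Here $X'$ is the state of the deviation $(z,\alpha)$, and we used Lemma \ref{lem:basic}(c). On the other hand, \eqref{prelimit} and \eqref{conv} give, for $0<s<h$,
\[
\E V(X'_s)\le\E\Big[\int_s^h\big((H+g)(X'_t)+c\cdot\alpha_t\big)dt+V(X'_h)\Big].
\]
Combine the last two displays and let $s\downarrow0$.
\end{proof}

Define
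\[
\mathcal N:=\{y\in\R^d:\ S_tg(y)\text{ has no limit as }t\downarrow0\}.
\]
By Lemma \ref{lem:basic}(b), this set is Lebesgue-null. Proposition \ref{prop:limit} and Theorem \ref{thm:verif} now give every assertion of Theorem \ref{thm:main}, except that $\mathcal N$ is empty in cases (I) and (II).

\subsection{Removal of the Exceptional Set}

The quantity $S_tg(y)$ describes an agent who activates $\hat\Xi$ after a delay $t$. In \cite{LLY}, the value of delayed activation is monotone in the delay because the activated law is optimal. Our law is not optimal, and we use a pathwise comparison instead.

\begin{proposition}\label{prop:empty}
In cases {\rm(I)} and {\rm(II)}, $\mathcal N=\emptyset$.
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the vector space of Borel functions $\varphi$ with $\varphi/w$ bounded and such that $\lim_{t\downarrow0}S_t\varphi(y)$ exists for every $y$. We must show that $g\in\mathcal C$.

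\step{1} We record two properties of $\mathcal C$. For any Borel $\varphi$ with $\varphi/w$ bounded,
\[
\limsup_{t\downarrow0}|S_t\varphi(y)|\le\sup_{|y'-y|\le1}|\varphi(y')|.
\]
So such a function belongs to $\mathcal C$ if it is a locally uniform limit of members of $\mathcal C$. It also belongs to $\mathcal C$ if
\begin{equation}\label{sub}
S_s\varphi\ge\varphi-Csw\quad\text{a.e., for every }s\in(0,1].
\end{equation}
Indeed, applying $S_t$ to \eqref{sub} shows that $t\mapsto S_t\varphi(y)+Ce^\kappa w(y)t$ is non-decreasing on $(0,1]$, and it is bounded there. By \eqref{hjb} with $z=0$ and $\alpha=0$, the function $V$ satisfies \eqref{sub}. Hence $V\in\mathcal C$.

\step{2} We reduce the claim to monotone test functions. We have
\[
g-\delta'(0)V=\E_\cdot I[k],\qquad k:=\delta'-\delta'(0)\delta.
\]
Since $k(0)=0$, the function $k$ is a $\|\cdot\|$-limit of functions in $C_c((0,\infty))$. By Lemma \ref{lem:D}(b) and Step 1, it suffices to show that $\E_\cdot I[k]\in\mathcal C$ when $k\in C_c((0,\infty))$.

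Suppose that $k$ vanishes on $[0,\epsilon]$. By \eqref{markov},
\[
\E_xI[k]=\frac1\epsilon\,\E_x\int_0^\epsilon u(t,X_t)\,dt,\qquad u(t,y):=\E_yI[k(t+\cdot)],
\]
and $|u(t,y)|\le Cw(y)$. By \eqref{exit} and Lemma \ref{lem:basic}(a), replacing $u$ by $u\mathbf 1_{O_\rho}$ causes an error that tends to zero as $\rho\to\infty$, locally uniformly in $x$.

Next, approximate $u\mathbf 1_{O_\rho}$ in $L^q$ by finite sums of products $\chi(t)\psi(y)$, with $\chi\in C_c^\infty((0,\epsilon))$ and $\psi\in C_c^\infty(O_\rho)$. By Lemma \ref{lem:avg}(a), this error is also small locally uniformly in $x$. Each $\chi$ is a difference of two nonnegative functions in $C_c^\infty((0,\epsilon))$. Each $\psi$ is the difference of the two bounded continuous functions
\[
y\mapsto\int_{-\infty}^{y_1}(\partial_1\psi)^\pm(r,y_2,\dots,y_d)\,dr.
\]
It therefore suffices to show that
\[
\Phi(x):=\E_x\int_0^\infty\chi(t)\psi(X_t)\,dt
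\]
belongs to $\mathcal C$ when $0\le\chi\in C_c^\infty((0,\infty))$ and $\psi$ is bounded, continuous and non-decreasing in $y_1$.

\step{3} We show that the regularized dynamics preserve order. Let $\{S^n_t\}$ be the semigroup of the state under $\pi_{\lambda_n}$. By Theorem \ref{thm:compact}(i), $\Phi$ is the weak$^*$ limit of the uniformly bounded functions
\[
\Phi_n:=\int_0^\infty\chi(t)S^n_t\psi\,dt.
\]
Run two solutions of \eqref{dyn} and \eqref{feedback} with the same Brownian motion, from points that differ only in the first coordinate. In case (I), their other coordinates agree at all times, since they solve the same autonomous Lipschitz equation. In case (II), there are no other coordinates. If the first coordinates meet, the two solutions coincide from then on by pathwise uniqueness. Their order is thus preserved, and $\Phi_n$ is non-decreasing in $x_1$.

\step{4} We conclude in case (I). Let $\Delta$ be the first coordinate of the uncontrolled state minus that of the controlled state, with the same starting point and noise. Since the coefficients are Lipschitz,
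\[
d\Delta_t=\Delta_t(a_t\,dt+b_t\cdot dB_t)+d\xi_t,\qquad\Delta_0=0,
\]
for bounded adapted processes $a$ and $b$. Variation of constants gives $\Delta\ge0$. By Step 3,
\[
S_s\Phi_n\ge S^n_s\Phi_n=\int_s^\infty\chi(t-s)S^n_t\psi\,dt\ge\Phi_n-Cs,
\]
where $C$ depends only on $\chi$ and $\psi$. The functions $S_s\Phi_n$ converge boundedly and pointwise to $S_s\Phi$. Hence $\Phi$ satisfies \eqref{sub}, and $\Phi\in\mathcal C$.

\step{5} We conclude in case (II). By Step 3 and Helly's theorem, $\Phi$ agrees a.e.\ with a bounded non-decreasing function $\tilde\Phi$ on $\R$. For the uncontrolled diffusion started at $y$, the variable $(X_t-y)/\sqrt t$ converges in law to a centered nondegenerate Gaussian. Therefore
\[
S_t\Phi(y)\to\tfrac12\big(\tilde\Phi(y-)+\tilde\Phi(y+)\big)
\]
for every $y$, and $\Phi\in\mathcal C$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Application to Irreversible Reinsurance}\label{sec:reins}

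In the reinsurance model of \cite{LLY}, the risk exposure follows $dX_t=\mu\,dt+\sigma\,dB_t-d\xi_t$, with constants $\mu\in\R$ and $\sigma>0$. The running cost is $H(x)=e^{ax}$ with $a>0$, and a unit of reinsurance costs $c>0$. We replace its exponential discount function by $\delta$. Remark \ref{rem:ex} and Theorem \ref{thm:main} give the following result.

\begin{corollary}\label{cor:reins}
If $\delta$ satisfies {\rm(A3)} with $\kappa=(\mu a+\frac12\sigma^2a^2)^+$, then the reinsurance problem has an equilibrium randomized singular control law.
\end{corollary}

Under exponential discounting, the solution reflects $X$ at a barrier. The next calculation, which follows the smooth-fit obstruction in \cite{TWZ,BL}, shows that barriers do not suffice in Corollary \ref{cor:reins}. For a finite mixture $\delta(t)=\sum_ip_ie^{-\beta_it}$ with probability weights $p_i$, write $\langle F(\beta)\rangle:=\sum_ip_iF(\beta_i)$.

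\begin{proposition}
Let $\mu=0$, $\sigma^2=2$ and $\min_i\beta_i>a^2$. If
\begin{equation}\label{fail}
\langle\beta\rangle\Big\langle\frac1{\sqrt\beta+a}\Big\rangle>\langle\sqrt\beta\rangle,
\end{equation}
then no law with waiting region $(-\infty,\bar x)$, where $\bar x\in\R\cup\{+\infty\}$, is an equilibrium.
\end{proposition}

\begin{proof}
The value function of such a law is $V=\langle v_\beta\rangle$, where $v_\beta$ is its cost under the constant rate $\beta$. Also $g=-\langle\beta v_\beta\rangle$. Suppose that the law is an equilibrium. Letting $h\downarrow0$ in $J^h(x;z,0)$ gives $V(x)\le cz+V(x-z)$, so $V'\le c$. This excludes $\bar x=+\infty$, for which $v_\beta(x)=e^{ax}/(\beta-a^2)$.

For finite $\bar x$, the function $v_\beta$ is $C^1$, has slope $c$ on $[\bar x,\infty)$, and satisfies
\[
v_\beta(x)=\frac{e^{ax}}{\beta-a^2}+\frac1{\sqrt\beta}\Big(c-\frac{ae^{a\bar x}}{\beta-a^2}\Big)e^{\sqrt\beta(x-\bar x)},\qquad x\le\bar x.
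\]
Since $V'\le c=V'(\bar x)$, we have $V''(\bar x-)\ge0$. The deviation $z=0$, $\alpha=0$ at $x>\bar x$ gives $H(x)+g(x)\ge0$. Below the barrier, $V''=-(H+g)$, so continuity of $H+g$ gives $V''(\bar x-)\le0$. Hence
\[
0=V''(\bar x-)=c\langle\sqrt\beta\rangle-ae^{a\bar x}\Big\langle\frac1{\sqrt\beta+a}\Big\rangle.
\]
By \eqref{fail}, it follows that $V'''(\bar x-)=c\langle\beta\rangle-ae^{a\bar x}>0$. Then $V'>c$ just below $\bar x$, which is a contradiction.
\end{proof}

For example, take $a=0.1$ and $\delta(t)=\frac12e^{-0.04t}+\frac12e^{-0.81t}$. The left side of \eqref{fail} is $0.425\cdot\frac{13}{6}>0.92$, and the right side is $0.55$. This insurer has an equilibrium by Corollary \ref{cor:reins}, but no barrier equilibrium.

\end{document}
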